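# Softmax Policy Gradient Converges Globally in Every Finite Average-Reward Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for average-reward policy gradient typically assume that every policy mixes, or modify the algorithm so that it keeps exploring. We prove that neither is needed for convergence. In every finite MDP and from every initialization, unmodified softmax policy gradient with step size $1/(2|\mathcal S|)$ converges to the supremum of its objective, which in weakly communicating MDPs is the optimal average reward. The MDP may be multichain or periodic, and its policies may be tied in any way. The asymptotic rate is $O(1/k)$, with a constant that depends only on the numbers of states and actions. The theorem answers a question of Agarwal, Kakade, Lee and Mahajan, and it extends to gradients estimated from a single on-policy trajectory. We also show that no elementary bound on the burn-in exists: on a deterministic path with $|\mathcal S|$ states, the method can stay $1/2$-suboptimal for a number of iterations that is a tower of height $\Omega(|\mathcal S|)$.

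## 1 Introduction

Policy gradient is the standard way to optimize a policy along a continuing trajectory [19, 14, 3]. Its gradient at a state is weighted by how often the current policy visits that state. Without ergodicity these weights can tend to zero, while mixing times and relative values diverge. Lee and Ryu [9] and Lee, Ryu and Aggarwal [10] avoid this difficulty by clipping action probabilities away from zero, and [10] also collects data with a separate behavior policy. This leaves open whether the original method finds an optimal policy. Agarwal et al. [1] posed the corresponding question for discounted MDPs whose initial distribution does not have full support.

**Contribution.** We prove three results.

1. Unmodified softmax policy gradient converges globally in every finite MDP, at asymptotic rate $O(|\mathcal S|^2|\mathcal A|/k)$ (Theorem 3.6). The question of [1] is a special case (Corollary 3.7).
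2. In weakly communicating MDPs, the same holds almost surely for a model-free implementation that uses one on-policy trajectory and no problem-dependent parameters (Theorem 3.8).
3. The time to reach constant accuracy can be a tower of height $\Omega(|\mathcal S|)$, on an MDP that the value-based method of [10] learns from polynomially many samples (Theorem 4.1).

| Prior works | MDP class | Method | Source of exploration |
|---|---|---|---|
| Agarwal et al. [1], Mei et al. [15] | discounted | softmax gradient | full-support initial distribution |
| Kumar et al. [6] | ergodic | projected gradient | ergodicity |
| Lee and Ryu [9] | multichain | mirror ascent | clipping |
| Lee et al. [10] | weakly communicating | mirror ascent | clipping and a behavior policy |
| This work | all finite MDPs | softmax gradient | none added |

*Table 1: Global convergence results for tabular policy gradient methods. Our guarantee is asymptotic, and Theorem 4.1 rules out an elementary bound on its burn-in.*

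### 1.1 Prior works

**Average-reward policy gradient.** The gradient formula and its single-trajectory estimators go back to [19, 14, 3]. Global rates for ergodic MDPs are known for projected gradient [6] and mirror descent [2]. The multichain gradient formula, which we rederive as Lemma 2.1, is due to [9].

**Softmax policy gradient.** For discounted MDPs with a full-support initial distribution, [1] proves convergence and [15] gives an $O(1/k)$ rate with a problem-dependent constant. Li et al. [11] prove a lower bound of $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations in that setting. Laroche and Tachet des Combes [8] relate convergence to the divergence of cumulative state weights, and Robertson et al. [17] prove convergence of REINFORCE in finite-horizon MDPs. Advantages are bounded in all these settings. The proof in [1] also uses that the value of each state increases. Neither property is available for relative values.

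**Gradient trajectories at infinity.** Our proof draws on three ideas from outside reinforcement learning. Soudry et al. [18] expand the iterates of logistic regression in iterated logarithms. Lyu and Li [13] and Ji and Telgarsky [4] control the direction of the iterates of homogeneous networks through a normalized margin. Kurdyka, Mostowski and Parusiński [7] renormalize the objective and study its asymptotic critical values to prove Thom's gradient conjecture. Our objective is neither convex nor homogeneous, and we have to repeat the renormalization at every scale.

### 1.2 Preliminaries and notations

**Average reward.** Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP with rewards in $[0,1]$, and let $\mu$ be any initial distribution. The gain of a policy is
$$g^\pi(s)=\lim_{H\to\infty}\frac1H\,\mathbb E_\pi\Big[\sum_{t<H}r(s_t,a_t)\,\Big|\,s_0=s\Big],$$
and the objective is $J^\pi=\sum_s\mu(s)g^\pi(s)$. States that cannot be reached from the support of $\mu$ play no role, and we delete them.

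**MDP classes.** Let $\Pi_+$ be the set of policies that give every action positive probability, and let $J^\star_+=\sup_{\pi\in\Pi_+}J^\pi$. All policies in $\Pi_+$ have the same transition graph. They therefore share the transient set $\mathcal T$ and the recurrent classes $\mathcal C$, whose union is denoted $\mathcal R$.

In a weakly communicating MDP there is one such class, $g^\pi$ is constant for $\pi\in\Pi_+$, and $J_+^\star$ equals the optimal average reward $J^\star$ [9, Lemma 15]. In a multichain MDP, $J_+^\star$ can be smaller than $J^\star$, but no softmax policy exceeds it.

**Softmax policy gradient.** Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $J(\theta)=J^{\pi_\theta}$, so that $\sup_\theta J(\theta)=J_+^\star$. We study
$$\theta_{k+1}=\theta_k+\eta\big(\nabla J(\theta_k)+e_k\big).\tag{1}$$
The exact method has $e_k=0$.

Let $V=\{\theta:\sum_a\theta(s,a)=0\text{ for all }s\}$. Projecting the iterates and errors onto $V$ changes no policy, so we assume $\theta_k\in V$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive constants that may change from line to line.

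## 2 The Softmax Landscape in Multichain MDPs

### 2.1 Occupancy measures and advantages

For $s\in\mathcal T$, let $d_\theta(s)$ be the expected total number of visits to $s$. For $s\in\mathcal R$, let it be the expected long-run frequency of $s$. Put $x_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)>0$.

Write $x(s)=\sum_a x(s,a)$. Then $x_\theta$ lies in the polyhedron $\mathcal X$ of all $x\ge0$ satisfying
$$x(s)=\mu(s)+\sum_{s'\in\mathcal T,\,a}x(s',a)P(s|s',a)\qquad(s\in\mathcal T),\tag{2a}$$
and, for every recurrent class $\mathcal C$,
$$x(s)=\sum_{s'\in\mathcal C,\,a}x(s',a)P(s|s',a)\qquad(s\in\mathcal C),\tag{2b}$$
$$\sum_{s\in\mathcal C}x(s)=\mu(\mathcal C)+\sum_{s'\in\mathcal T,\,a}x(s',a)P(\mathcal C|s',a).\tag{2c}$$
With $r(x)=\sum_{s\in\mathcal R,a}x(s,a)r(s,a)$, we have $J(\theta)=r(x_\theta)$.

Let $g,h$ be the gain and bias of $\pi_\theta$, and write $P_{s,a}f=\sum_{s'}P(s'|s,a)f(s')$. Define
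$$A_\theta(s,a)=\begin{cases}P_{s,a}g-g(s),&s\in\mathcal T,\\ r(s,a)-g(s)+P_{s,a}h-h(s),&s\in\mathcal R.\end{cases}$$
The Bellman equations give $\sum_a\pi_\theta(a|s)A_\theta(s,a)=0$.

**Lemma 2.1.** *For every $x\in\mathcal X$, $r(x)-J(\theta)=\langle x,A_\theta\rangle$. Moreover, $\partial J/\partial\theta(s,a)=x_\theta(s,a)A_\theta(s,a)$.*

### 2.2 Smoothness without mixing

The advantages can be unbounded in $\theta$. The objective is nevertheless uniformly smooth.

**Lemma 2.2.**

1. *$J$ is a rational function of the variables $e^{\theta(s,a)}$, with positive denominator.*
2. *$\|\nabla^2J\|\le2|\mathcal S|$ and $\|\nabla^2J\|\le3|\mathcal S|\,\|\nabla J\|_1$ everywhere.*
3. *There is a finite set $\mathcal J\subset\mathbb R$ such that $\|\nabla J(\theta)\|_1\ge\operatorname{dist}(J(\theta),\mathcal J)$ for all $\theta$.*

The second bound in item 2 is a mixing-free form of the non-uniform smoothness introduced in [16].

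## 3 Global Convergence of Softmax Policy Gradient

Throughout this section, $\beta$ is any Lipschitz constant of $\nabla J$. One may always take $\beta=2|\mathcal S|$.

**Assumption 1.** The step size satisfies $0<\eta\le1/\beta$, and $\|e_k\|=O(k^{-1-\delta})$ for some $\delta\in(0,1]$.

### 3.1 Framework overview

A state visited $n$ times suppresses an unattractive action to probability about $1/n$. The state behind that action is then visited about $\log n$ times, the next one about $\log\log n$ times, and so on. The logits thus move on many time scales. The danger is that oscillations on a fast scale, driven by tied policies, keep misleading the states on a slow scale.

We rule this out in three stages:

1. We replace the iterates by an approximate gradient curve.
2. We show that, if the limit is suboptimal, a substantial gradient remains after any number of scales has been removed.
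3. We show that this remaining gradient creates a new scale, in a new orthogonal direction.

In finite dimension this cannot continue forever. In this subsection, Assumption 1 holds and $J$ is not constant.

**Lemma 3.1.** *The values $J(\theta_k)$ are eventually strictly increasing. Their limit $J_\infty$ satisfies*
$$0<\liminf_k k\big(J_\infty-J(\theta_k)\big)\le\limsup_k k\big(J_\infty-J(\theta_k)\big)\le|\mathcal S||\mathcal A|/\eta,$$
*and $\|\theta_k\|=O(\log k)$. The piecewise linear curve with $\theta(\eta k)=\theta_k$ satisfies*
$$\dot\theta=\nabla J(\theta)+e(t),\qquad\|e(t)\|=O(\|\nabla J\|^{1+\delta}),\qquad\|\nabla J\|=O(J_\infty-J).\tag{3}$$

From now on, functions of $\theta$ are evaluated along this curve, time derivatives are right derivatives, and asymptotic notation refers to $t\to\infty$.

**Definition 3.2.** An *expansion of depth $j\ge0$* consists of nonzero, pairwise orthogonal, rational vectors $u_1,\dots,u_j\in V$ and positive constants $c_0,\dots,c_{j-1}$ with the following property. Put
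$$\hat u_i=\frac{u_i}{\|u_i\|^2},\qquad\ell_i=\langle\hat u_i,\theta\rangle,\qquad\zeta_i=\theta-\sum_{l\le i}\ell_lu_l,$$
$$F_0=2-J,\qquad F_i=e^{\ell_i}(F_{i-1}-c_{i-1}).$$
Then for $1\le i\le j$, $F_i$ is eventually positive, $\ell_i\to\infty$, and $\|\zeta_i\|+|\log F_i|=o(\ell_i)$.

An expansion of depth $0$ always exists. In any expansion, $\ell_{i+1}=o(\ell_i)$ and $F_{i-1}\to c_{i-1}$. Differentiating the recursion gives
$$\nabla J=\sum_{i=1}^jb_i\hat u_i-b_j\xi,\qquad b_i=e^{-\ell_1-\dots-\ell_i}F_i,\qquad\xi=\nabla\log F_j.\tag{4}$$
Here $b_0\in[1,2]$, $b_1=J_\infty-J$, and $b_i/b_{i-1}=e^{-(1+o(1))\ell_i}$.

The second stage uses the structure of the MDP.

**Lemma 3.3.** *Suppose $J_\infty<J_+^\star$. For every expansion of depth $j$ there is a constant $K$ such that $\|\xi\|\ge e^{-K(1+\|\zeta_j\|)}$ for all large $t$.*

The third stage needs a substitute for Euler's identity for homogeneous functions. Let $\mathbb K$ be the ordered field of real sequences modulo a nonprincipal ultrafilter. Real functions act on it termwise. Let $\mathcal O\subset\mathbb K$ be the set of elements bounded in absolute value by a real number. A sequence of times $t_n\to\infty$ defines a point $\theta$ with coordinates in $\mathbb K$.

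**Lemma 3.4.** *Let $\phi$ be a real rational function of the variables $e^{\theta(s,a)/p}$, for some $p\in\mathbb N$. Suppose $\phi$ is defined and positive at a point $\theta$ with coordinates in $\mathbb K$. Let $\lambda:\mathbb K\to\mathbb R$ be $\mathbb Q$-linear and vanish on $\mathcal O$. Apply $\lambda$ to vectors coordinatewise, and put*
$$E=\frac{\big|\langle\nabla\log\phi,\lambda(\theta)\rangle-\lambda(\log\phi)\big|}{1+\|\nabla\log\phi\|}.$$

1. *$E$ is infinitesimal.*
2. *Suppose $\ell\in\mathbb K$ is positive and infinite, and $\lambda(y)=0$ whenever $y/\ell$ is infinitesimal. Then $E\le e^{-c\ell}$ for some real $c>0$.*

**Proposition 3.5.** *If $J_\infty<J_+^\star$, every expansion of depth $j$ extends to an expansion of depth $j+1$.*

### 3.2 Convergence for all finite MDPs

**Theorem 3.6.** *Consider any finite MDP, any initial distribution and any $\theta_0$. Under Assumption 1, the iterates (1) satisfy $J(\theta_k)\to J_+^\star$, and*
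$$\limsup_{k\to\infty}\;k\,\big(J_+^\star-J(\theta_k)\big)\le\frac{|\mathcal S||\mathcal A|}{\eta}.$$
*Unless $J$ is constant, the error is also $\Omega(1/k)$. If the MDP is weakly communicating, the gain converges to $J^\star$ at every state.*

*Proof.* We may assume that $J$ is not constant. If $J_\infty<J_+^\star$, Proposition 3.5 produces more than $\dim V$ nonzero orthogonal vectors in $V$, which is impossible. Hence $J_\infty=J_+^\star$, and Lemma 3.1 gives the rates. ∎

With $\eta=1/(2|\mathcal S|)$, neither the step size nor the asymptotic constant involves a mixing time, a bias span or a distribution mismatch coefficient. The next corollary answers the question that follows the softmax convergence theorem of [1].

**Corollary 3.7.** *Let $V_\gamma^\pi(\mu)$ be the $\gamma$-discounted value from an arbitrary initial distribution $\mu$. Exact softmax policy gradient on this objective, with a constant step size at most $\max\{(1-\gamma)^3/8,\ (1-\gamma)/(2|\mathcal S|)\}$, converges to the optimal value $V_\gamma^\star(\mu)$.*

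### 3.3 From a single trajectory for weakly communicating MDPs

Because Theorem 3.6 tolerates errors, the gradient can be estimated from data. Algorithm 1 uses the eligibility-trace estimator of Baxter and Bartlett [3]. It always follows its current policy, never resets, and stores $O(|\mathcal S||\mathcal A|)$ numbers.

> **Algorithm 1.** Input: $\theta_0$. For $k=0,1,\dots$:
>
> 1. Set $\varpi=\prod_s\min_a\pi_{\theta_k}(a|s)$, $B=\lceil(k+1)^2/\varpi^2\rceil$, $N=B^6$, and $z=\widehat G=0$.
> 2. Repeat $N$ times, continuing from the current state $s$:
>    - Draw $a\sim\pi_{\theta_k}(\cdot|s)$.
>    - Set $z\leftarrow(1-1/B)z+\nabla\log\pi_{\theta_k}(a|s)$ and $\widehat G\leftarrow\widehat G+r(s,a)z/N$.
>    - Move to the next state.
> 3. Set $\theta_{k+1}=\theta_k+\widehat G/(2|\mathcal S|)$.

**Theorem 3.8.** *In every weakly communicating MDP, Algorithm 1 satisfies, almost surely,*
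$$\limsup_{k\to\infty}\;k\,\big(J^\star-J(\theta_k)\big)\le2|\mathcal S|^2|\mathcal A|,$$
*and its first $k$ iterations use $k^{O(1)}$ transitions as $k\to\infty$.*

The rollout lengths are not optimized, and the exponent may depend on the MDP.

## 4 A Tower Lower Bound

Theorem 3.6 does not say when its rate takes effect. The following variant of the RiverSwim example [12] shows that linearly many of the scales of Section 3.1 can occur.

The states are $1,\dots,S$, with $S=5m$. Two actions move deterministically left and right. Edge $0$ is the left loop at state $1$, edge $i$ joins states $i$ and $i+1$ for $0<i<S$, and edge $S$ is the right loop at state $S$. Traversing edge $i$ earns
$$r_i=\tfrac12\quad(i\le4m),\qquad r_i=0\quad(4m<i<S),\qquad r_S=1.$$
This MDP is communicating, and $J^\star=1$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$.

**Theorem 4.1.** *There is an absolute constant $m_0$ such that the following holds for all $m\ge m_0$. On this MDP, exact softmax policy gradient with $\theta_0=0$ and $\eta\le1/(2S)$ satisfies*
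$$J^\star-J(\theta_k)\ge\tfrac12\qquad\text{for all }k\le\operatorname{tow}(m-m_0).$$

The initial policy is a simple random walk on the path. It gives every state-action pair stationary probability $1/(2S)$ and has polynomial cover time. The optimal bias has span at most $S$. The value-based method of [10] therefore learns an $\varepsilon$-optimal policy from $\widetilde O(\operatorname{poly}(S)/\varepsilon^2)$ steps of this same policy.

## 5 Conclusion

Softmax policy gradient is globally convergent in every finite average-reward MDP, but its worst-case convergence time is not elementary. Clipping and other exploration mechanisms are thus unnecessary for reaching the optimum, although some change to the method is needed to reach it efficiently.

Our convergence proof gives no explicit bound on the burn-in, so a matching tower upper bound remains open. The analysis also does not cover stochastic updates made after every transition, whose noise violates Assumption 1.

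## A Omitted proofs in Section 2

### A.1 Proof of Lemma 2.1

The gain has a constant value $g_{\mathcal C}$ on each class. Write $x(\mathcal C)$ for the left side of (2c). By (2b) the bias terms cancel, so
$$\sum_{s\in\mathcal R,a}x(s,a)A_\theta(s,a)=r(x)-\sum_{\mathcal C}x(\mathcal C)g_{\mathcal C}.$$
By (2a) and (2c),
$$\sum_{s\in\mathcal T,a}x(s,a)A_\theta(s,a)=\sum_{\mathcal C}x(\mathcal C)g_{\mathcal C}-J(\theta).$$
Adding the two equations proves the first claim. In particular,
$$J(\theta')-J(\theta)=\langle x_{\theta'},A_\theta\rangle.\tag{5}$$
Differentiate (5) in $\theta'$ at $\theta$. Since $\sum_a\pi_\theta(a|s)A_\theta(s,a)=0$, the derivatives of $d_{\theta'}$ and of the softmax normalizers contribute nothing. What remains is the stated formula. ∎

### A.2 Proof of Lemma 2.2

**Item 1.** Call a function of $\pi$ *multi-affine* if it is affine in each row $\pi(\cdot|s)$ separately. Let $P^\pi$ be the state transition matrix, and put $D_U=\det(I-P^\pi_{UU})$ with $D_\emptyset=1$. The function
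$$Z=D_{\mathcal T}\prod_{\mathcal C}\sum_{s\in\mathcal C}D_{\mathcal C\setminus\{s\}}$$
is multi-affine and positive on $\Pi_+$.

For $s\in\mathcal T$, Cramer's rule writes $D_{\mathcal T}d(s)$ as a combination of cofactors that omit row $s$. Thus $D_{\mathcal T}x(s,a)$ is a multi-affine function of the transient rows. By (2c), so is $D_{\mathcal T}x(\mathcal C)$. The stationary distribution of $\mathcal C$ is proportional to $D_{\mathcal C\setminus\{s\}}$, which also omits row $s$. Hence $Zx(s,a)$ is multi-affine for every pair $(s,a)$.

A multi-affine function that is nonnegative on $\Pi_+$ equals $\sum_\sigma w_\sigma\prod_s\pi(\sigma(s)|s)$, where $w_\sigma\ge0$ is its value at the deterministic policy $\sigma$. Identify $\sigma$ with its indicator vector. The softmax normalizers cancel, and we obtain
$$x_\theta(s,a)=\frac{\sum_\sigma w'_\sigma e^{\langle\theta,\sigma\rangle}}{\sum_\sigma w_\sigma e^{\langle\theta,\sigma\rangle}},\qquad w_\sigma,w'_\sigma\ge0.$$
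Since $J=r(x_\theta)$, item 1 follows.

**Item 2.** Differentiate along a unit vector $y$. The numbers $\langle y,\sigma\rangle$ lie in an interval of length $\omega\le\sqrt{2|\mathcal S|}$. The first derivative of $\log x_\theta(s,a)$ is a difference of two means of these numbers, and the second is a difference of two variances. Therefore
$$|x_\theta''|\le(\omega^2+\omega^2/4)\,x_\theta\le\tfrac52|\mathcal S|\,x_\theta.$$
The recurrent coordinates of $x_\theta$ sum to $1$, so $J''=\sum_{s\in\mathcal R,a}x_\theta''(s,a)(r(s,a)-\frac12)$. This gives the first bound. By (5), also $J''=\langle x_\theta'',A_\theta\rangle$. Since $\langle x_\theta,|A_\theta|\rangle=\|\nabla J\|_1$, this gives the second.

**Item 3.** Let $\mathcal J$ be the set of values $r(x^i)$ at the vertices $x^i$ of $\mathcal X$. As $\mathcal X$ lies in the nonnegative orthant, $x_\theta\ge\sum_i\alpha_ix^i$ for some convex weights $\alpha_i$. By Lemma 2.1,
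$$\|\nabla J\|_1\ge\sum_i\alpha_i|\langle x^i,A_\theta\rangle|=\sum_i\alpha_i|r(x^i)-J(\theta)|\ge\operatorname{dist}(J(\theta),\mathcal J).\qquad∎$$

## B Omitted proofs in Section 3

### B.1 Proof of Lemma 3.1

If $\nabla J(\theta)=0$, then $A_\theta=0$, and (5) makes $J$ constant. So the gradient never vanishes. It is bounded because $J$ is bounded and smooth. By Lemma 2.2, $\log\|\nabla J\|$ is Lipschitz.

Put $G_k=\|\nabla J(\theta_k)\|$. Then
$$1/G_{k+1}\le e^{C\|e_k\|}e^{CG_k}/G_k\le e^{C\|e_k\|}(1/G_k+C').$$
The errors are summable, so $G_k\ge c/k$. Consequently $\|e_k\|=O(G_k^{1+\delta})$ and $\|e_k\|=o(G_k)$.

Smoothness gives $J(\theta_{k+1})-J(\theta_k)\ge\frac\eta2(G_k^2-\|e_k\|^2)$. Hence the values eventually increase strictly, and $G_k\to0$.

Put $f_k=J_\infty-J(\theta_k)$. The Hessian is $O(G_k)$ on the $k$-th segment, so
$$f_k-f_{k+1}=(1+o(1))\,\eta G_k^2,\qquad|G_{k+1}-G_k|=O(G_k^2).$$
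Summing over the tail yields $G_k=O(f_k)$. In particular $f_k\ge c/k$.

By item 3 of Lemma 2.2, $J_\infty\in\mathcal J$, and eventually $G_k^2\ge f_k^2/(|\mathcal S||\mathcal A|)$. Thus
$$\frac1{f_{k+1}}-\frac1{f_k}\ge(1-o(1))\frac{\eta}{|\mathcal S||\mathcal A|},$$
which gives the upper rate. It follows that $G_k=O(1/k)$ and $\|\theta_k\|=O(\log k)$.

Finally, both $J$ and $\nabla J$ change by $O(G_k^2)$ on the $k$-th segment. This proves (3). ∎

### B.2 Proof of Lemma 3.3

Put $W=e^{1+\|\zeta_j\|}$. Write $X\lesssim Y$ if eventually $X\le W^KY$ for some constant $K$. Call $X$ *negligible* if $W^KX\to0$ for every $K$.

Suppose the lemma fails. Then $\|\xi\|$ is negligible along some sequence of times tending to infinity, and we work along that sequence. Each $e^{-c\ell_i}$ is also negligible, because $\|\zeta_j\|=o(\ell_i)$.

Call a state $s$ *active* if $u_i(s,\cdot)\ne0$ for some $i$. At an inactive state, $\theta(s,\cdot)=\zeta_j(s,\cdot)$, so $\pi(a|s)\gtrsim1$ for all $a$. Let $M=1+\|A\|_\infty$. Let $\alpha$ be the largest positive advantage at an active state, or $0$ if there is none.

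**Step 1: active states.** Let $s$ be active, and let $i$ be the first index with $u_i(s,\cdot)\ne0$. By Definition 3.2, (4) and Lemma 2.1,
$$\theta(s,a)=\ell_i\big(u_i(s,a)+o(1)\big),\qquad x(s,a)A(s,a)=b_i\big(\hat u_i(s,a)+o(1)\big).$$
Let $a_0$ be a least likely action at $s$. Since $u_i\in V$, eventually $u_i(s,a_0)<0$. Hence $x(s,a_0)|A(s,a_0)|\ge cb_i$, and so
$$x(s,a)\ge x(s,a_0)\ge cb_i/M\ge cb_j/M\quad\text{for all }a.\tag{6}$$
If $A(s,a)>0$, then eventually $u_i(s,a)\ge0$, and so $x(s,a)\ge e^{c\ell_i}x(s,a_0)$. As $x(s,a)A(s,a)\le Cb_i$, we get $A(s,a)\le Ce^{-c\ell_i}M$. Thus $\alpha/M$ is negligible.

**Step 2: the bias.** Fix a class $\mathcal C$, and shift $h$ so that $\min_{\mathcal C}h=0$.

- At an active $s\in\mathcal C$, every action satisfies $P_{s,a}h\le h(s)+1+\alpha$.
- At an inactive $s\in\mathcal C$, $\sum_a\pi(a|s)P_{s,a}h\le h(s)+1$.

In both cases, every possible successor $s'$ satisfies $h(s')\lesssim h(s)+1+\alpha$. Following paths from a minimizer of $h$ gives $\max_{\mathcal C}h\lesssim1+\alpha$. Transient advantages lie in $[-1,1]$, so $M\lesssim1+\alpha$. Since $\alpha/M$ is negligible, $M\lesssim1$ and $\alpha$ is negligible.

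**Step 3: occupancy.** If $d(s)\gtrsim b_j$, then $x(s,a)\gtrsim b_j$ for every $a$. This follows from (6) at active states and from $\pi(a|s)\gtrsim1$ at inactive ones.

Since $b_j$ is bounded, (2a) gives $d(s)\gtrsim b_j$ at transient states in the support of $\mu$. It then propagates this bound along paths to all of $\mathcal T$. By (2c), every class contains a state with $d(s)\gtrsim b_j$, and (2b) propagates the bound through that class. Hence $x(s,a)\gtrsim b_j$ for all pairs.

**Step 4: optimality.** At an inactive state, (4) now gives
$$|A(s,a)|=b_j|\xi(s,a)|/x(s,a)\lesssim\|\xi\|.$$
Together with Step 2, this shows that $\max_{s,a}A(s,a)\to0$. By (5), for every fixed $\theta'$,
$$J(\theta')-J(\theta)\le\|x_{\theta'}\|_1\max_{s,a}A(s,a)\to0.$$
Thus $J_\infty\ge J_+^\star$, a contradiction. ∎

### B.3 Proof of Lemma 3.4

For an ordered abelian group $\Gamma$, the Hahn field $\mathbb R((X^\Gamma))$ consists of the formal series $\sum_\gamma a_\gamma X^\gamma$ in which every nonempty subset of the support has a largest element. We use the following classical embedding theorem.

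**Fact 1** ([5]). *Let $\mathbb K\supseteq\mathbb R$ be a real closed field, and let $\Gamma$ be its group of archimedean classes, ordered by size. There is an embedding $\mathbb K\to\mathbb R((X^\Gamma))$ that fixes $\mathbb R$, under which the largest exponent of each $y\ne0$ is its archimedean class.*

Our field $\mathbb K$ is real closed. We identify $\Gamma$ with $\mathbb K/\mathcal O$ through $y\mapsto\log|y|$. Then $\lambda$ is an additive map on $\Gamma$, and
$$\mathsf D\Big(\sum_\gamma a_\gamma X^\gamma\Big)=\sum_\gamma\lambda(\gamma)a_\gamma X^\gamma$$
defines an $\mathbb R$-linear derivation.

Let $\mathcal N=\mathcal O$ for item 1, and $\mathcal N=\{y:y/\ell\text{ is infinitesimal}\}$ for item 2. In both cases $\mathcal N$ is a convex subgroup on which $\lambda$ vanishes. Call a series *small* if all its exponents lie below $\mathcal N/\mathcal O$.

Write a nonzero $y\in\mathbb K$ as $aX^\gamma(1+\rho)$, where $\rho$ has only negative exponents. Then
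$$\frac{\mathsf Dy}{y}=\lambda(\log|y|)+\frac{\mathsf D\rho}{1+\rho}.$$
The last term is small, because $\mathsf D$ removes every term whose exponent lies in $\mathcal N/\mathcal O$.

The chain rule for rational functions gives
$$\frac{\mathsf D\phi}{\phi}=\sum_{s,a}\frac{\partial\log\phi}{\partial\theta(s,a)}\cdot\frac{\mathsf De^{\theta(s,a)}}{e^{\theta(s,a)}}.$$
Apply the previous formula to $\phi$ and to each $e^{\theta(s,a)}$, and divide by $1+\|\nabla\log\phi\|$. This shows that $E$ is small. So either $E=0$ or $\log E$ lies below every element of $\mathcal N$, which is the claim in both items. ∎

### B.4 Proof of Proposition 3.5

Write $F=F_j$, $\zeta=\zeta_j$ and $b=b_j$. By Lemma 3.3,
$$\|\xi\|\ge e^{-K(1+\|\zeta\|)},\qquad\text{and hence}\qquad\|\xi\|\ge e^{-o(\ell_i)}\quad(1\le i\le j).\tag{7}$$

**Step 1: the earlier scales decouple.** We claim that for some $c>0$ and all large $t$,
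$$|\langle\xi,u_i\rangle|\le e^{-c\ell_i}(1+\|\xi\|)\qquad(1\le i\le j).\tag{8}$$
Otherwise, for some $i$ there are times $t_n\to\infty$ at which (8) fails with $c=1/n$. Pass to $\mathbb K$, and let $\mathcal N=\{y:y/\ell_i\text{ is infinitesimal}\}$.

The elements $\ell_1,\dots,\ell_i$ are linearly independent over $\mathbb Q$ modulo $\mathcal N$. Choose $\lambda$ vanishing on $\mathcal N$ and on $\ell_1,\dots,\ell_{i-1}$, with $\lambda(\ell_i)=1$. The vectors $u_l$ are rational, and $\mathcal N$ contains $\log F$ and the coordinates of $\zeta_i$. Hence $\lambda(\theta)=u_i$ and $\lambda(\log F)=0$. Item 2 of Lemma 3.4, applied to $F$, contradicts the choice of $t_n$. This proves (8).

Since $b_i/b=e^{o(\ell_i)}$, inequalities (7) and (8) give
$$\langle\xi,\hat u_i\rangle=o(\|\xi\|),\qquad b_i\langle\xi,\hat u_i\rangle=o(b\|\xi\|^2).$$
We also have $\|e(t)\|=o(b\|\xi\|)$. For $j=0$ this is immediate from (3). For $j\ge1$ it follows from (7) and $\|e(t)\|=O(b_1^{1+\delta})\le be^{-c\ell_1}$.

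Substituting (4) into (3), we obtain
$$\frac{d}{dt}\log F=-(1+o(1))\,b\|\xi\|^2,\qquad\dot\zeta=-b\big(\xi+o(\|\xi\|)\big),\tag{9}$$
and, if $j\ge1$,
$$|\dot\ell_j|\le Cb(1+\|\xi\|).\tag{10}$$

So $F$ eventually decreases strictly to a limit $c_j\ge0$. Define $L=-\log(F-c_j)$, which increases to infinity. Its gradient is a positive multiple of $-\xi$. By (9),
$$\dot L=(1+o(1))\,b\|\xi\|\,\|\nabla L\|,\qquad v:=\frac{\dot\zeta}{\dot L}=\frac{\nabla L+o(\|\nabla L\|)}{\|\nabla L\|^2}.\tag{11}$$

**Step 2: $\|\nabla L\|\ge c$ eventually.** Suppose $\nabla L\to0$ along a sequence of times tending to infinity. In $\mathbb K$ the element $L$ is infinite, so there is a $\lambda$ vanishing on $\mathcal O$ with $\lambda(L)=1$. Item 1 of Lemma 3.4, applied to $F-c_j$, says that $\langle\nabla L,\lambda(\theta)\rangle-1$ is infinitesimal. This is impossible, because $\lambda(\theta)$ is a real vector and $\nabla L$ is infinitesimal.

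Consequently $v$ is bounded and $\|\zeta\|=O(L)$.

**Step 3: $c_j>0$.** For $j=0$ this holds because $F_0\ge1$. Suppose $j\ge1$ and $c_j=0$. Then $\nabla L=-\xi$. Step 2, (10) and (11) give $|\dot\ell_j|\le C\dot L$. Thus $\ell_j=O(|\log F|)$, contrary to Definition 3.2.

**Step 4: $L=O(1+\|\zeta\|)$.** We first show that the curve $\zeta$ has infinite length. Otherwise it is bounded, so $\|\xi\|\ge c$ by (7). Then (9) gives $\int^\infty b(1+\|\xi\|)\,dt<\infty$. For $j=0$ this contradicts $b\ge1$. For $j\ge1$ it contradicts (10) and $\ell_j\to\infty$.

Now start at a large time $t$ and follow $\zeta$ for one unit of length. By (7) and (9), $\log F$ decreases by at least $\frac12e^{-K(2+\|\zeta(t)\|)}$. Therefore
$$F-c_j\ge c_j\log(F/c_j)\ge\tfrac12c_je^{-K(2+\|\zeta\|)},$$
which proves the claim.

It follows that $w:=\zeta/L$ eventually satisfies $c\le\|w\|\le C$, and that $L=o(\ell_j)$ if $j\ge1$.

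**Step 5: limit identities.** Suppose $(v,w)\to(v_*,w_*)$ along times tending to infinity. We claim that every $\mathbb Q$-linear map $\kappa:\mathbb R\to\mathbb R$ satisfies
$$\langle v_*,\kappa(w_*)\rangle=\kappa(1)\|v_*\|^2.\tag{12}$$
On the subspace $L\mathcal O\subset\mathbb K$, put $\lambda(y)=\kappa(\operatorname{st}(y/L))$, where $\operatorname{st}$ is the limit along the ultrafilter. This map vanishes on $\mathcal O$. The elements $\ell_1,\dots,\ell_j$ are linearly independent over $\mathbb Q$ modulo $L\mathcal O$, so $\lambda$ extends to $\mathbb K$ with all $\lambda(\ell_i)=0$.

Then $\lambda(\theta)=\kappa(w_*)$ and $\lambda(L)=\kappa(1)$. Lemma 3.4 and Step 2 give, along the ultrafilter,
$$\langle\nabla L,\kappa(w_*)\rangle=\kappa(1)+o(\|\nabla L\|).$$
Dividing by $\|\nabla L\|^2$ and using (11) proves (12).

We draw two consequences. First, taking $\kappa$ to be the identity and using that $v,w$ are bounded,
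$$\langle v,w\rangle=\|v\|^2+o(1).\tag{13}$$

Second, *if $v_*=w_*$, then $w_*$ is rational.* Write $w_*=q_0+\sum_{l\ge1}\alpha_lq_l$, where the $q_l$ are rational vectors and $1,\alpha_1,\alpha_2,\dots$ are linearly independent over $\mathbb Q$. For $l\ge1$, choose $\kappa$ to extract the coefficient of $\alpha_l$. Then (12) gives $\langle w_*,q_l\rangle=0$. The coefficient of $\alpha_l$ in this equation is $\|q_l\|^2$, so $q_l=0$.

**Step 6: the direction converges.** Use $\tau=\log L$ as time. Then $w'=v-w$, and (13) gives
$$\frac{d}{d\tau}\,\tfrac12\|w\|^2=-\|w'\|^2+o(1).\tag{14}$$

Suppose $\|w\|^2$ does not converge. Then it crosses some irrational level upward at arbitrarily large times, with nonnegative right derivative. At these times (14) forces $w'\to0$. By Step 5, a subsequence of $w$ converges to a rational vector. Its squared norm is irrational, a contradiction.

So $\|w\|^2$ converges, and (14) gives $\int_\tau^{\tau+1}\|w'\|^2\to0$. Thus $w$ varies by $o(1)$ on $[\tau,\tau+1]$, and this interval contains a point where $w'=o(1)$. By Step 5, every limit point of $w$ is rational. The limit set of a bounded continuous curve is connected, so it is a single rational vector $u_{j+1}$.

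This vector is nonzero by Step 4. It lies in $V$ and is orthogonal to $u_1,\dots,u_j$. Since $\zeta=L(u_{j+1}+o(1))$,
$$\ell_{j+1}=(1+o(1))L,\qquad\|\zeta_{j+1}\|=o(L),\qquad\log F_{j+1}=\ell_{j+1}-L=o(L).$$
Together with $c_j>0$, this is an expansion of depth $j+1$. ∎

### B.5 Proof of Corollary 3.7

Replace $P(\cdot|s,a)$ by $\gamma P(\cdot|s,a)+(1-\gamma)\mu$. The stationary distribution of the new chain is the normalized discounted occupancy measure, so $J^\pi=(1-\gamma)V_\gamma^\pi(\mu)$. This is continuous in $\pi$, and therefore $J_+^\star=(1-\gamma)V_\gamma^\star(\mu)$.

The discounted objective is $8/(1-\gamma)^3$-smooth by [1, 15], and $2|\mathcal S|/(1-\gamma)$-smooth by Lemma 2.2. So Assumption 1 holds after rescaling, and Theorem 3.6 applies. ∎

### B.6 Proof of Theorem 3.8

Condition on the history before iteration $k$. Let $\mathsf P$ be the state-action transition matrix of $\pi_{\theta_k}$, and let $\nu$ be its stationary distribution. In the estimates below, $C$ depends only on the MDP.

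**The Poisson equation.** Fix $s^\circ\in\mathcal R$. From any state, a given simple path to $s^\circ$ is followed with probability at least $\varpi/C$. The first time $T\ge1$ at which $s_T=s^\circ$ therefore has mean at most $C/\varpi$. For a function $f$ on state-action pairs, put
$$\hat f(s,a)=\mathbb E_{s,a}\sum_{t<T}\big(f(s_t,a_t)-\nu f\big).$$
An excursion from $s^\circ$ has centered sum of mean zero, so
$$(I-\mathsf P)\hat f=f-\nu f,\qquad\|\hat f\|_\infty\le C\|f\|_\infty/\varpi.\tag{15}$$
In particular, $\sum_{t<N}(f(s_t,a_t)-\nu f)$ is a martingale plus a boundary term. Its $L^2$ norm is at most $C\|f\|_\infty\sqrt N/\varpi$.

**Bias.** Put $\gamma=1-1/B$ and $Q_\gamma=(I-\gamma\mathsf P)^{-1}r$. By (15),
$$(I-\gamma\mathsf P)^{-1}f=B\,\nu f+\hat f-B^{-1}(I-\gamma\mathsf P)^{-1}\mathsf P\hat f.$$
Apply this first to $f=r$ and then to $f=\mathsf P\hat r$. It follows that $Q_\gamma-\hat r$ is within $C/(B\varpi^2)$ of a constant.

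The score $\psi=\nabla\log\pi_{\theta_k}$ has norm at most $2$ and conditional mean zero at each state. Lemma 2.1 gives $\nu(\psi\hat r)=\nabla J(\theta_k)$. Hence
$$\|\nu(\psi Q_\gamma)-\nabla J(\theta_k)\|\le C/(B\varpi^2).$$

**Fluctuation.** Write $Q_t=Q_\gamma(s_t,a_t)$, where an extra action $a_N\sim\pi_{\theta_k}(\cdot|s_N)$ is drawn for the analysis only. Put $\Delta_{t+1}=Q_{t+1}-\mathsf PQ_\gamma(s_t,a_t)$, a martingale difference. Then $r(s_t,a_t)=Q_t-\gamma Q_{t+1}+\gamma\Delta_{t+1}$. Summation by parts gives
$$N\widehat G=\sum_{t<N}\psi(s_t,a_t)Q_t-\gamma Q_Nz_{N-1}+\gamma\sum_{t<N}z_t\Delta_{t+1}.$$
Here $|Q_t|,|\Delta_t|\le B$ and $\|z_t\|\le2B$. The error $e_k=\widehat G-\nabla J(\theta_k)$ therefore has conditional $L^2$ norm at most
$$C\Big(\frac1{B\varpi^2}+\frac{B}{\varpi\sqrt N}+\frac{B^2}{\sqrt N}\Big)\le\frac{C'}{(k+1)^2}.$$

Chebyshev's inequality gives $\Pr(\|e_k\|>k^{-5/4})=O(k^{-3/2})$. By the Borel–Cantelli lemma, Assumption 1 holds almost surely with $\delta=1/4$, and Theorem 3.6 gives the rate.

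Finally, $\|\theta_k\|=O(\log k)$. This follows from Lemma 3.1, or from summability of the errors if $J$ is constant. Hence $1/\varpi$ and $N$ grow polynomially in $k$. ∎

## C Omitted proofs in Section 4

### C.1 Proof of Theorem 4.1

Take $m\ge3$, so that $\eta\le1/30$. Let $\phi_i$ be the right logit minus the left logit at state $i$. In stationarity, each interior edge $i$ carries the same flow $q_i$ in both directions. Let $q_0$ and $q_S$ be the flows on the two loops. Put $n_0=n_S=1$ and $n_i=2$ otherwise. Then
$$q_i=e^{\phi_i}q_{i-1},\qquad\sum_in_iq_i=1,\qquad J=\sum_in_iq_ir_i.$$
One gradient step therefore changes $\phi_i$ by
$$\Delta\phi_i=2\eta\frac{\partial J}{\partial\phi_i}=2\eta\sum_{l\ge i}n_lq_l(r_l-J).\tag{16}$$
Initially all $q_i=1/(2S)$, so $J\ge2/5$. By Lemma 2.2 and the choice of $\eta$, $J$ never decreases.

Define the cumulative flows $y_i(k)=\frac\eta5\sum_{t<k}q_i(t)$. Suppose that
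$$e^{\phi_S(t)}\le7/6\quad\text{for all }t<k.\tag{17}$$
At these times $q_S(1-J)\le0.7\,q_{S-1}$. For $4m<i<S$, equation (16) gives
$$\Delta\phi_i\le2\eta\Big(-0.8\sum_{l=i}^{S-1}q_l+0.7\,q_{S-1}\Big)\le-\Delta y_i,\qquad\Delta\phi_S\le7\,\Delta y_{S-1}.$$
Hence, up to time $k$, we have $\phi_i\le-y_i$ and $\phi_S\le7y_{S-1}$.

For the same $i$, it follows that $\Delta y_i=e^{\phi_i}\Delta y_{i-1}\le e^{-y_i}\Delta y_{i-1}$. Also $\Delta y_i\le\eta/10\le1/300$. Thus $\Delta(e^{y_i})\le1.004\,\Delta y_{i-1}$. Summing over time,
$$y_i(k)\le\Phi\big(y_{i-1}(k)\big),\qquad\Phi(y)=\ln(1+1.004\,y).$$
Since $y_{4m}(k)\le k$, we obtain $y_{S-1}(k)\le\Phi^{\circ(m-1)}(k)$.

The function $\Phi$ is increasing. It satisfies $\Phi(y)\le\log_2y$ for $y\ge3$. By concavity and a check at $y=0.02$, it also satisfies $\Phi(y)\le0.995\,y$ for $y\ge0.02$. So there is an absolute constant $m_0$ such that $\Phi^{\circ(m-1)}(k)\le0.02$ whenever $k\le\operatorname{tow}(m-m_0)$.

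For such $k$ we get $\phi_S(k)\le0.14<\ln(7/6)$. By induction, the bound in (17) holds for all $t\le\operatorname{tow}(m-m_0)$. Throughout this period,
$$J-\tfrac12=-\sum_{4m<l<S}q_l+\tfrac12q_S\le-q_{S-1}+\tfrac7{12}q_{S-1}<0.$$
Since $J^\star=1$, the theorem follows. ∎
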